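\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Attn}{\operatorname{Attn}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Forgetting Can Cost Memory:\\ Nearly Tight Compression Barriers for Low-Dimensional Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haris and Onak proved that streaming attention over $n$ tokens needs linear space in dimension $d=\Omega(\log n)$. In fixed dimension their lower bound is a constant. We determine the space complexity in every fixed dimension, up to polylogarithmic factors, for unrestricted queries, keys in $\{0,\dots,U-1\}^d$ with $U\le\mathrm{poly}(n)$, and nonnegative $O(\log n)$-bit values. If the logits carry a linear recency bias of slope $\lambda\in[0,1]$, where $\lambda=0$ is ordinary attention, the answer is
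\[
\widetilde\Theta\Big(\min\Big\{n,\;U^d,\;\big(U^{d-1}(1+\lambda n)\big)^{d/(d+1)}\Big\}\Big)
\]
bits, for every relative error $\eta$ between $1/\mathrm{poly}(n)$ and $1/4$. The lower bound holds for randomized algorithms, and the upper bound is deterministic. For a sliding window of width $W\le n/2$, the answer is $\widetilde\Theta(\min\{W,U^d/\eta\})$.

Discounting old tokens can therefore \emph{increase} the memory that attention needs. With scalar keys and $U=n$, ordinary attention needs $\Theta(\log n\log^2(1/\eta))$ bits for $\eta\le1/\log n$, an exponential improvement on the $O(\sqrt n)$ space of Haris and Onak. A constant slope raises this to $\widetilde\Theta(\sqrt n)$, and a window of width $n/2$ raises it to $\widetilde\Theta(n)$.
\end{abstract}

\section{Introduction}

An autoregressive Transformer keeps the keys and values of past tokens in order to answer queries that it has not yet seen. Haris and Onak \cite{HO} asked how far this key-value (KV) cache can be compressed. They proved a lower bound of $\Omega(d\min\{n,e^d\})$ bits for approximating each output coordinate to relative error, and then studied sliding windows as a way around the barrier.

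Their low-dimensional results leave a large gap. For fixed $d$, the lower bound does not grow with $n$. The upper bound that they compare it with, obtained from \textsc{SubGen} \cite{subgen}, needs keys in the unit ball and queries of norm $O(\log\log n)$. For unrestricted queries they outline a sublinear algorithm only when $d=1$, and it uses $O(\sqrt n)$ space in expectation. We address the question that remains:
\begin{center}
\textit{How much memory does low-dimensional attention need when queries are unrestricted,\\ and does favoring recent tokens reduce it?}
\end{center}

The answer is governed by the precision of the keys, through the geometry of lattice polytopes. Favoring recent tokens can make it much larger. In ordinary attention, a query can single out a key only if that key lies near the boundary of the convex hull of all keys, and few lattice points can do so at once. A recency bias lets a recent key in the interior outweigh the older keys around it. Each of these can in turn be recalled by a larger query, so many more tokens must be remembered.

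\subsection{Related Work}

\paragraph{KV cache compression with bounded norms}
Suppose that the product of the query and key norms is at most $r$. Following the discrepancy-based algorithm of \cite{balance}, Liberty, Andoni and Kleiner \cite{LAK} and Chen et al.\ \cite{Chen} obtained nearly matching bounds of the form $e^{r(1\pm o(1))}/\eta$, in suitable parameter ranges and with additive notions of error for the output. Their lower bounds need the dimension to grow, and their upper bounds exceed $n$ once $r\gg\log n$. He and Yu \cite{HY} determine the cost of tracking the softmax denominator on certain fixed dictionaries of keys.

\paragraph{Attention in fixed dimension}
Gupta et al.\ \cite{Gupta} and Huang and Chen \cite{HC} give fast algorithms at any temperature, by dropping low-scoring keys and approximating the exponential by a polynomial. We use both devices. Their results concern running time when all keys are available.

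The closest work is that of Sui, Zhang and Tang \cite{SZT}. They show that the worst-case approximation rank of attention with arbitrary key weights is $\Theta(r^{d/2})$, for fixed dimension and fixed error. Their lower bound puts a quadratic bias on a full grid. That idea underlies our lower bound for a biased head when $d=1$, and when the answer is $U^d$. The intermediate regime needs a different construction, and our upper bound has no dependence on $r$.

\paragraph{Lattice polytopes and streaming}
Andrews \cite{Andrews} showed that a lattice polytope in $[0,U]^d$ has $O(U^{d(d-1)/(d+1)})$ vertices, and B\'ar\'any and Larman \cite{BL} showed that the integer hull of a ball attains this order. Our main theorem is a weighted softmax analogue of these results. Taking lattice points from a sphere or a thin shell goes back to Behrend \cite{Behrend} and Elkin \cite{Elkin}. Our covers are a variant of covers by Macbeath regions or Hilbert-metric balls \cite{AM}. Datar et al.\ \cite{DGIM} observed that a sliding window makes the maximum of a stream expensive to maintain, and our window lower bound adapts their argument.

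\subsection{Our Contributions and Results}\label{sec:results}

The input is a stream of at most $n$ triples $(q_i,k_i,v_i)$ with
\[
q_i\in\R^d,\qquad k_i\in G:=\{0,\dots,U-1\}^d,\qquad v_i\in\{0,\dots,M\}^d .
\]
Since queries are unrestricted, this covers fixed-point keys at any common scale. We fix a constant $\kappa\ge1$ and assume throughout that
\[
2\le U\le n^\kappa,\qquad 1\le M\le n^\kappa,\qquad n^{-\kappa}\le\eta\le1/4 .
\]
For a slope $\lambda\in[0,1]$, the output at step $i$ is
\begin{equation}\label{eq:attn}
\Attn^\lambda_i=\frac{\sum_{j\le i}e^{q_i\cdot k_j-\lambda(i-j)}\,v_j}{\sum_{j\le i}e^{q_i\cdot k_j-\lambda(i-j)}} .
\end{equation}
The case $\lambda=0$ is the problem of \cite{HO}, and $\lambda>0$ is the ALiBi bias of Press, Smith and Lewis \cite{alibi}. An algorithm is \emph{$\eta$-accurate} if, for each stream and each step, with probability at least $9/10$ every coordinate of its output is within a factor $1\pm\eta$ of the truth. Put
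\[
\Phi:=\min\Big\{n,\;U^d,\;\big(U^{d-1}(1+\lambda n)\big)^{d/(d+1)}\Big\}.
\]

\begin{theorem}\label{thm:main}
Fix $d\ge1$. For every $\lambda\in[0,1]$, every $\eta$-accurate algorithm for $\Attn^\lambda$ uses $\Omega(\Phi/\log n)$ bits of memory. There is a deterministic one that uses $O(\Phi\log^8n)$ bits.
\end{theorem}

In particular, inverse-polynomial error costs only polylogarithmically more than error $1/4$. The formula also holds when the dimension grows, with a larger loss.

\begin{theorem}\label{thm:alld}
Fix $\varepsilon>0$. For all $d\ge1$ and $\lambda\in[0,1]$, the least memory of an $\eta$-accurate algorithm for $\Attn^\lambda$ is $\Omega(\Phi/(U^{\varepsilon}\log n))$ and $O(d\,\Phi\,U^{\varepsilon}\log^8n)$ bits. The constants do not depend on $d$.
\end{theorem}

For ordinary attention with scalar keys, we also determine the logarithmic factors.

\begin{theorem}\label{thm:scalar}
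Let $d=1$, $\lambda=0$ and $U\ge n^{1/\kappa}$, and let $\eta$ be at most a small absolute constant. Every $\eta$-accurate algorithm uses $\Omega(\log n\cdot\log^2(1/\eta))$ bits. There is a randomized one that uses $O(\log n\cdot\log^2(\eta^{-1}\log n))$ bits. The bounds match when $\eta\le1/\log n$.
\end{theorem}

Finally, in the sliding window attention of \cite{HO}, the last $W$ tokens have logits $q_i\cdot k_j$ and earlier tokens have logit $0$. In the more common variant, earlier tokens are removed.

\begin{theorem}\label{thm:window}
Fix $d\ge1$, let $2\le W\le n/2$, and put $\Psi=\min\{W,U^d/\eta\}$. For either variant of sliding window attention, every $\eta$-accurate algorithm uses $\Omega(\Psi)$ bits. There is a deterministic one that uses $O(\Psi\log^2n)$ bits.
\end{theorem}

The table gives three examples, with polylogarithmic factors omitted.
\begin{center}
\begin{tabular}{l|ccc}
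 & ordinary & constant slope & window $W=n/2$\\\hline
$d=1$, $U=n$ & $1$ & $n^{1/2}$ & $n$\\
$d=2$, $U=n^{1/2}$ & $n^{1/3}$ & $n$ & $n$\\
$d=3$, $U=n^{1/3}$ & $n^{1/2}$ & $n$ & $n$
\end{tabular}
\end{center}
Our hard instances use logits that can be polynomially large in $n$. They do not apply to models whose logits are capped at a constant.

\section{Preliminaries}

\subsection{The Streaming Model}
Memory means the number of bits retained between tokens. Computation within a step is unrestricted, and we make no claim about running time. Our lower bounds use only values in $\{0,1\}^d$. They hold even for additive error $\eta$, and even if the algorithm has a free clock and free random bits.

We take $n$ sufficiently large. Hidden constants may depend on $\kappa$ and, outside Theorem~\ref{thm:alld}, on $d$. We write $|x|$ for the Euclidean norm. For a differentiable function $f$, we write
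\[
D_f(y,x)=f(y)-f(x)-\nabla f(x)\cdot(y-x).
\]

\subsection{Communication Complexity}
Like \cite{HO}, we reduce from \textsc{Index}. We need its standard augmented form.

\begin{lemma}\label{lem:index}
Alice holds independent uniform strings $X_1,\dots,X_N\in\{0,1\}^L$ and sends Bob one message. They share random bits. Suppose that, for every $i$, Bob can recover $X_i$ with probability at least $9/10$ from the message and $X_{i+1},\dots,X_N$. Then the message has $\Omega(NL)$ bits.
\end{lemma}
\begin{proof}
By Fano's inequality, the entropy of $X_i$ given Bob's information is at most $0.47+0.1L\le0.57L$. By the chain rule, the message carries at least $0.43NL$ bits of information about the strings, given the shared randomness.
\end{proof}

\subsection{Lattice Polytopes and Barriers}
A finite set is in \emph{convex position} if none of its points is a convex combination of the others.

\begin{theorem}[Andrews \cite{Andrews}]\label{thm:andrews}
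A $d$-dimensional polytope of volume $V$ with vertices in $\Z^d$ has $O(V^{(d-1)/(d+1)})$ vertices.
\end{theorem}

We also use the existence and standard properties of self-concordant barriers.

\begin{theorem}[{\cite[Chapter 2]{NN}, \cite[Chapter 4]{Nesterov}}]\label{thm:barrier}
Let $\Gamma\subset\R^d$ be compact and convex, of positive dimension. There are $\nu=O(d)$ and a smooth convex function $f$ on its relative interior with the following properties. For $x,y$ in the relative interior, let $t^2=(y-x)^{T}\nabla^2f(x)(y-x)$ with $t\ge0$.
\begin{enumerate}
\item[(i)] If $t\le1/2$, then $x\pm2(y-x)\in\Gamma$.
\item[(ii)] $D_f(y,x)\ge t-\ln(1+t)$.
\item[(iii)] If $\tau>0$ and $y+\tau(y-x)\in\Gamma$, then $f(y)\le f(x)+\nu\ln(1+1/\tau)$.
\end{enumerate}
\end{theorem}

\section{A Recency Bias Raises the Space Requirement}\label{sec:lower}

In this section we prove the lower bound of Theorem~\ref{thm:main}. We make the age of a token a convex function $\varphi$ of its key, so that a query proportional to $\nabla\varphi(k)$ retrieves the key $k$. The keys must be well separated under $D_\varphi$, and they must receive distinct ages.

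\begin{lemma}\label{lem:keys}
Let $h\ge1$, let $m\ge1$ be an integer, and let $U$ exceed a constant depending on $d$. There are $\mathcal K\subset G$, a point $o\in G\setminus\mathcal K$, and a differentiable function $\varphi$ with $\varphi(o)=0$ and $\varphi(\mathcal K)\subset[1/4,1]$, such that:
\begin{enumerate}
\item[(a)] $D_\varphi(k',k)\ge1/h$ for all $k\in\mathcal K$ and $k'\in\mathcal K\cup\{o\}$ with $k'\ne k$;
\item[(b)] $|\varphi(k)-\varphi(k')|\ge1/m$ for all distinct $k,k'\in\mathcal K$;
\item[(c)] $|\mathcal K|=\Omega\big(\min\{m,\,U^d,\,(U^{d-1}h)^{d/(d+1)}\}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $d=1$, let $t=\lfloor\min\{m,U-1,\sqrt h\}\rfloor$. Take $\mathcal K=\Z\cap[t/2,t]$, $o=0$ and $\varphi(k)=k^2/t^2$. Then $D_\varphi(k',k)=(k-k')^2/t^2$, and distinct values of $\varphi$ on $\mathcal K$ differ by at least $1/t$.

Now let $d\ge2$. Put $R=U/4$, and let every coordinate of $o$ be $\lfloor U/2\rfloor$. Move the origin to $o+\xi$, where $\xi$ is uniform in $[0,1)^d$. In the new coordinates, the expected number of lattice points in a fixed set equals its volume.

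Let $\delta\le R/4$ be chosen later. Let $E$ be the set of points $su$, where $R+\delta/2\le s\le R+\delta$ and $u$ lies in a fixed cap of the unit sphere of diameter $1/10$. Then $E$ has diameter at most $R/2$ and volume $N=\Theta(R^{d-1}\delta)$, and its lattice points belong to $G$. Define
\[
\varphi(x)=\big(\max\{0,|x|-R\}/\delta\big)^2 .
\]

\emph{Counting close pairs.} We claim that the expected number of pairs of distinct lattice points $x,x'\in E$ with $\big||x|-|x'|\big|\le a$ and $|x-x'|\le\ell$ is
\begin{equation}\label{eq:pairs}
O(Na\ell^{d-1}).
\end{equation}
Fix an integer vector $z=x'-x$ with $0<|z|\le\min\{\ell,R/2\}$. The first condition gives $\big|2x\cdot z+|z|^2\big|\le3Ra$. So the cosine of the angle between $x$ and $z$ is within $3a/(2|z|)$ of $-|z|/(2|x|)\in[-1/4,0]$. On each sphere about the origin this holds for an $O(a/|z|)$ fraction of points, since the cosine has bounded density on $[-1/2,1/2]$. Hence $z$ contributes $O(Na/|z|)$ pairs in expectation. Summing $1/|z|$ over $0<|z|\le\ell$ gives $O(\ell^{d-1})$, which proves the claim.

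\emph{Removing violations.} For $x=su$ and $x'=s'u'$ in $E$, direct calculation gives
\[
D_\varphi(x',x)=\frac{(s-s')^2+(s-R)\,s'\,|u-u'|^2}{\delta^2}\ge\frac{(s-s')^2}{\delta^2}+\frac{R}{2\delta}|u-u'|^2 .
\]
A pair violating (a) therefore has $|s-s'|\le\delta/\sqrt h$ and $|x-x'|\le3\sqrt{R\delta/h}$. Since $|\varphi(x)-\varphi(x')|\ge|s-s'|/\delta$, a pair violating (b) has $|s-s'|\le\delta/m$. By \eqref{eq:pairs}, the expected number of violating pairs is
\[
N\cdot O\big(\delta^{(d+1)/2}R^{(d-1)/2}h^{-d/2}+\delta R^{d-1}/m\big).
\]
This is at most $N/2$ if, for a small constant $c_0>0$, we take
\[
\delta=c_0\min\big\{R,\ m/R^{d-1},\ h^{d/(d+1)}R^{-(d-1)/(d+1)}\big\}.
\]
For some $\xi$, deleting one point from each violating pair leaves at least $N/2$ lattice points of $E$. These form $\mathcal K$, and (c) follows. Finally, $|o|\le\sqrt d\le R/2$, so $\varphi(o)=0$ and $D_\varphi(o,x)\ge-1+R/(2\delta)\ge1$ for $x\in E$.
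\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $U$ is bounded by a constant then so is $\Phi$, and the claim is trivial. Otherwise, put $H=\lambda(n-1)$ and $\Delta=1+\ln(10n)$. Apply Lemma~\ref{lem:keys} with $m=n-1$ and $h=\max\{1,H/\Delta\}$. Then $|\mathcal K|=\Omega(\Phi/\log n)$.

\paragraph{Alice} She holds a string $X_k\in\{0,1\}^d$ for each $k\in\mathcal K$. She places key $k$ with value $X_k$ at position $n-\lceil(n-1)\varphi(k)\rceil$. By (b), these are distinct positions in $\{1,\dots,n-1\}$. The other positions in that range receive key $o$ and value $0$. She runs the algorithm with zero queries and sends its memory to Bob.

\paragraph{Bob} To learn $X_k$, he appends the token $(q,o,0)$ at position $n$. If $H\ge\Delta$, he takes $q=H\nabla\varphi(k)$. A token with key $k'$ has logit at most $q\cdot k'-H\varphi(k')$, and the token with key $k$ has logit at least $q\cdot k-H\varphi(k)-1$. The latter leads every other token by at least
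\[
H\,D_\varphi(k',k)-1\ge\Delta-1 .
\]
If $H<\Delta$, then $h=1$, and $\nabla\varphi(k)\cdot(k-k')=D_\varphi(k',k)+\varphi(k)-\varphi(k')\ge1/4$. Bob takes $q=8\Delta\nabla\varphi(k)$, which gives a lead of at least $2\Delta-H>\Delta$.

In both cases, the token with key $k$ receives at least $10/11$ of the softmax mass. As $1/11+\eta<1/2$, rounding the output recovers $X_k$. Lemma~\ref{lem:index} completes the proof.
\end{proof}

\section{The Lower Bound is Tight up to Logarithmic Factors}\label{sec:upper}

For weights $w:G\to[0,\infty)$, let $F_w(q)=\sum_kw(k)e^{q\cdot k}$. The upper bound rests on the following coreset theorem.

\begin{theorem}\label{thm:coreset}
Fix $d$. Let $0<\varepsilon<1/2$ and $L=\ln(4U^d/\varepsilon)$. Suppose that the nonzero values of $w$ are within a factor $e^H$ of each other. There are nonnegative weights $w'$, supported on
\[
O\Big(\big(U^{d-1}(H+L)\big)^{d/(d+1)}L^4\Big)
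\]
points of the support of $w$, such that $|F_{w'}(q)-F_w(q)|\le\varepsilon F_w(q)$ for all $q\in\R^d$.
\end{theorem}

We divide the keys into cells, on each of which the queries that matter act like bounded queries. Every cell can then be compressed to about $H^{d/2}$ keys. Using this bound for all cells would be too wasteful, so we also show that few cells contain many lattice points.

\subsection{Covering a lattice polytope}

Let $P$ be the convex hull of a nonempty subset of $G$. For $x,y\in P$, define
\begin{align*}
\gap_q(x)&=\max_{z\in P}q\cdot z-q\cdot x,\\
\rho(x,y)&=\inf\{t\ge0:\ e^{-t}\gap_q(x)\le\gap_q(y)\le e^t\gap_q(x)\text{ for all }q\}.
\end{align*}
This is Thompson's metric, and it may take the value $\infty$. Its closed balls are convex, because each $\gap_q$ is affine. Call a set \emph{separated} if its pairwise distances are at least $1$.

\begin{lemma}\label{lem:doubling}
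A separated subset of a $\rho$-ball of radius $2$ has $O(1)$ points.
\end{lemma}
\begin{proof}
Let $B$ be the ball and $x$ its center. On the span of $B-x$, define the norm $\|z\|=\inf\{t\ge0:|q\cdot z|\le t\gap_q(x)\text{ for all }q\}$. For $y\in B$ we have $\|y-x\|\le e^2$. Gaps on $B$ are at least $e^{-2}$ times the gaps at $x$, so $\rho(y,y')\le e^2\|y-y'\|$ for $y,y'\in B$. Comparing volumes gives at most $(1+2e^4)^d$ points.
\end{proof}

\begin{lemma}\label{lem:layers}
A separated set of lattice points of $P$ is a union of $O(\log U)$ sets in convex position.
\end{lemma}
\begin{proof}
For each face $\Gamma$ of positive dimension, including $P$ itself, take $f_\Gamma$ from Theorem~\ref{thm:barrier}. We first show that $f_\Gamma$ varies by $O(\log U)$ over the lattice points in the relative interior of $\Gamma$.

Let $x,y$ be two such points. By Cramer's rule, $P$ is defined by inequalities $\alpha\ge0$, where each $\alpha$ is affine with integer coefficients of size $U^{O(1)}$. If $\alpha(y)=0$, then $\alpha$ vanishes on $\Gamma$. Otherwise $\alpha(y)\ge1$, while $\alpha(x)\le U^{O(1)}$. Hence $y+\tau(y-x)\in\Gamma$ for some $\tau=U^{-O(1)}$, and (iii) gives the claim. After adding a constant, $f_\Gamma$ takes values in $[0,O(\log U)]$ on these points. Put $f_\Gamma=0$ when $\Gamma$ is a vertex.

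Give each point $x$ of the separated set the color $(\dim\Gamma,\lfloor20f_\Gamma(x)\rfloor)$, where $\Gamma$ is the face containing $x$ in its relative interior. There are $O(\log U)$ colors. Suppose that $x$ is a convex combination, with positive coefficients, of other points of its color. These points lie in $\Gamma$, and the first component of the color puts them in its relative interior. In particular $\dim\Gamma>0$.

One of them, say $y$, satisfies $\nabla f_\Gamma(x)\cdot(y-x)\ge0$. Thus $D_{f_\Gamma}(y,x)<1/20<1/2-\ln(3/2)$. By (ii) and (i), both points $x\pm2(y-x)$ lie in $P$. Gaps are nonnegative on $P$, so $|\gap_q(y)-\gap_q(x)|\le\gap_q(x)/2$ for all $q$. This gives $\rho(x,y)\le\ln2<1$, a contradiction.
\end{proof}

Choose a maximal separated set $\mathcal N$ of lattice points of $P$. The closed $\rho$-balls $B_c$ of radius $1$ about the points $c\in\mathcal N$ cover $P\cap\Z^d$. Let $N_m$ be the number of these balls that contain at least $m$ lattice points.

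\begin{lemma}\label{lem:count}
For every integer $m\ge1$, we have $N_m=O\big((U^d/m)^{(d-1)/(d+1)}\log U\big)$.
\end{lemma}
\begin{proof}
We use Theorem~\ref{thm:andrews} in the following form. Let $\Lambda$ be a coset of a sublattice of $\Z^d$ of index $p$. Suppose that the points of $\Lambda$ in a cube of side $O(U)$ containing $G$ affinely span $\R^d$. Adding a point outside the affine hull preserves convex position. So every subset of $\Lambda\cap G$ in convex position extends to the vertex set of a full-dimensional polytope in that cube, with vertices in $\Lambda$. Map $\Lambda$ affinely onto $\Z^d$, which divides volumes by $p$. Theorem~\ref{thm:andrews} and Lemma~\ref{lem:layers} then show that a separated subset of $\Lambda\cap P$ has size
\begin{equation}\label{eq:coset}
O\big((U^d/p)^{(d-1)/(d+1)}\log U\big).
\end{equation}
Taking $\Lambda=\Z^d$ settles $m\le5$. Also $N_m=0$ for $m>U^d$.

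For the remaining $m$, choose a prime $p\in[m/2,m]$, so that $3\le p\le U^d$. Let
\[
\Lambda=\{y\in\Z^d:\ a\cdot y\equiv b\pmod p\},
\]
where $(a,b)$ is uniform in $\mathbb F_p^{d+1}$. Points with distinct residues modulo $p$ belong to $\Lambda$ pairwise independently, each with probability $1/p$. By the second moment method, $\Lambda$ misses a set having $s$ distinct residues with probability at most $p/(p+s)$.

A ball with at least $m$ lattice points has at least $p$ residues. This is clear if no two of its lattice points are congruent. Otherwise two of them, $y$ and $y'$, satisfy $y'-y=gz$ with $z$ a primitive integer vector and $g$ a positive multiple of $p$. By convexity the ball contains $y,y+z,\dots,y+(p-1)z$, which have distinct residues. So $\Lambda$ meets each such ball with probability at least $1/2$.

To secure the spanning condition, let $T=12(d+1)U$. Consider the cube $[0,T)^d$ and its translates by $4dTe_1,\dots,4dTe_d$. Any choice of one point from each of these $d+1$ cubes is affinely independent, by diagonal dominance. If $T\le p$, then $\Lambda$ misses a given cube with probability at most $p/T^d\le1/(12(d+1))$. If $T>p$, then $\Lambda$ meets every cube whenever $a\ne0$. Thus, except with probability $1/3+1/12$, we have $a\ne0$ and \eqref{eq:coset} applies.

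It follows that some $\Lambda$ to which \eqref{eq:coset} applies meets at least $N_m/12$ of the balls. Choose $y_c\in\Lambda\cap B_c$ in each of them. If $\rho(y_c,y_{c'})<1$, then $\rho(y_c,c')\le2$. By Lemma~\ref{lem:doubling}, this happens for only $O(1)$ centers $c'$ for each $c$. A greedy choice yields a separated set of $\Omega(N_m)$ points $y_c$, and \eqref{eq:coset} bounds its size.
\end{proof}

\subsection{Compressing the cells}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
Assume $w\ne0$, and let $P$ be the convex hull of its support. Call $k$ \emph{$t$-relevant} to $q$ if $w(k)e^{q\cdot k}\ge e^{-t}F_w(q)$. Discard each key that is $L$-relevant to no query, giving it weight $w'(k)=0$. Assign each remaining key to one ball $B_c$ that contains it. The keys assigned to one ball form a \emph{cell}.

\emph{Coordinates on a cell.} Fix a nonempty cell $C$ and put $r=e^2(H+2L)$. Call $(k,q)$ \emph{active} if $k\in C$ is $2L$-relevant to $q$. For such a pair, comparison with a key of gap zero gives $\gap_q(k)\le H+2L$. Every key of $C$ then has gap at most $r$.

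Let $j$ be the affine dimension of $C$, and choose $k_0,\dots,k_j\in C$ spanning a simplex of maximum $j$-dimensional volume. By Cramer's rule, each $k\in C$ equals $k_0+\sum_{i=1}^j\alpha_i(k)(k_i-k_0)$ with $|\alpha_i(k)|\le1$. Define $x(k),y(q)\in\R^j$ by
\[
x_i(k)=\sqrt r\,\alpha_i(k),\qquad y_i(q)=q\cdot(k_i-k_0)/\sqrt r .
\]
Then $q\cdot k=q\cdot k_0+x(k)\cdot y(q)$. For an active pair, both vectors lie in $[-\sqrt r,\sqrt r]^j$. The \emph{type} of $(k,q)$ is $(a,b)=(\lfloor x(k)\rfloor,\lfloor y(q)\rfloor)$, with floors taken coordinatewise. Call a type active if some active pair has it.

\emph{There are few active types.} Take two active pairs, with coordinates $(x,y)$ and $(x',y')$. We have $w(k)e^{q\cdot k}\ge e^{-2L}w(k')e^{q\cdot k'}$, and the same with the pairs exchanged. Multiplying these inequalities gives $(x-x')\cdot(y-y')\ge-4L$. As in Minty's parametrization of monotone sets \cite{Minty}, it follows that
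\[
|(x-y)-(x'-y')|^2\le|(x+y)-(x'+y')|^2+16L .
\]
Over active types, $a+b$ takes $O(r^{d/2})$ values. For each of them, the inequality confines $a-b$ to a set of diameter $O(\sqrt L)$. So there are $O((rL)^{d/2})$ active types.

\emph{Matching moments.} Choose a degree $g=O(L)$ such that the Taylor polynomial $T_g$ of the exponential satisfies $(1-e^{-L})e^z\le T_g(z)\le e^z$ on $[0,d]$. For each active type $(a,b)$ and each monomial $\pi$ of degree at most $g$, require that
\[
\sum_{k\in C:\ \lfloor x(k)\rfloor=a}\big(w'(k)-w(k)\big)\,e^{b\cdot x(k)}\,\pi(x(k))=0 .
\]
These are at most $\mu=O(r^{d/2}L^{3d/2})$ linear equations, and $w$ solves them. By Carath\'eodory's theorem for cones, they have a nonnegative solution $w'$ on $C$ with at most $\min\{|C|,\mu\}$ nonzero entries. Do this in every cell. By Lemma~\ref{lem:count}, the total support is at most
\[
\sum_{m=1}^{\mu}N_m=O\big(U^{d(d-1)/(d+1)}\mu^{2/(d+1)}\log U\big),
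\]
which is within the stated bound.

\emph{The error.} Fix $q$. A \emph{group} consists of the keys of one cell with a common value $a=\lfloor x(k)\rfloor$. Put $y=y(q)$ and $b=\lfloor y\rfloor$. On the group,
\[
e^{q\cdot k}=e^{q\cdot k_0+(y-b)\cdot a}\;e^{b\cdot x(k)}\;e^{z},\qquad z=(y-b)\cdot(x(k)-a)\in[0,d].
\]
Suppose that $(a,b)$ is active. After replacing $e^z$ by $T_g(z)$, the group contributes equally under $w$ and $w'$. So its contribution to $F_{w'}(q)$ is within a factor $1\pm2e^{-L}$ of its contribution to $F_w(q)$.

This also limits the growth of individual weights. A key $k$ that was not discarded is $L$-relevant to some query $q^*$. Applying the last paragraph to $q^*$ gives
\[
w'(k)e^{q^*\cdot k}\le2F_w(q^*)\le2e^Lw(k)e^{q^*\cdot k},
\]
so $w'(k)\le2e^Lw(k)$.

If $(a,b)$ is not active, then no key of the group is $2L$-relevant to $q$. Each of its keys therefore causes an error of at most $2e^{L}e^{-2L}F_w(q)$. Each discarded key causes an error of at most $e^{-L}F_w(q)$. The total error is at most $(2+2U^d)e^{-L}F_w(q)\le\varepsilon F_w(q)$.
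\end{proof}

\subsection{The streaming algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The factor $e^{-\lambda i}$ cancels in \eqref{eq:attn}. So it suffices to maintain $d+1$ sums $F_w$ to relative error $\eta/3$. In each sum, token $j$ adds to $w(k_j)$ the quantity $e^{\lambda j}$ times an integer in $[0,M]$.

We use merge-and-reduce \cite{BS} with $\varepsilon=c_0\eta/\log n$, for a small constant $c_0$. Each token starts as a summary of level zero. When two summaries have the same level, add them to obtain $w$, and apply Theorem~\ref{thm:coreset} to obtain a summary $w'$ of the next level. Then raise each nonzero $w'(k)$ to $\max\{w'(k),\varepsilon w(k)\}$. Round all stored nonzero weights up to powers of $1+\varepsilon$.

Each level changes the represented function by a factor $1\pm O(\varepsilon)$, so the accuracy is as required. Every nonzero weight is at least $\varepsilon^{\log_2n}$. Evaluating at $q=0$ shows that it is at most $2nMe^{\lambda n}$. Theorem~\ref{thm:coreset} therefore always applies with $H=\lambda n+O(\log^2n)$ and $L=O(\log n)$.

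There are $O(\log n)$ summaries, each has at most $U^d$ keys, and a key with its weight takes $O(\log n)$ bits. The memory is
\begin{equation}\label{eq:upper}
O\Big(\min\big\{U^d,\,(U^{d-1}(1+\lambda n))^{d/(d+1)}\big\}\log^8n\Big).
\end{equation}
If $\Phi=n$, we store all keys and values instead.
\end{proof}

Theorem~\ref{thm:alld} follows by slicing the grid and using Behrend's spheres. Its proof is in Appendix~\ref{app:alld}.

\section{Does a Sliding Window Save Memory?}

We first treat ordinary attention with scalar keys, where a window makes the largest difference. The algorithm of Theorem~\ref{thm:scalar} is in Appendix~\ref{app:scalar}.

\subsection{A lower bound for scalar keys}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:scalar}]
We encode $L$ numbers of $L$ bits at each of $J$ scales, with $L$ and $J$ chosen below.

\paragraph{Alice} She holds $X_{s,i}\in\{0,\dots,2^L-1\}$ for $0\le s<J$ and $0\le i<L$. Let $y_i=1/4+i/(2L)$. For each $s$, she finds the polynomial of degree less than $L$ with value $4X_{s,i}/(y_i(1-y_i))^L$ at each $y_i$. Rounding its coefficients to the nearest integers gives a polynomial $P_s$, and changes these values by at most $2$. Then
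\[
Q_s(y):=(y(1-y))^LP_s(y)=\sum_{t=L}^{3L-1}Q_{s,t}\,y^t
\]
has integer coefficients, and $|Q_s(y_i)-4X_{s,i}|\le1/2$.

The coefficients of the $i$th Lagrange polynomial have total absolute value at most $(4L)^{L-1}/(i!\,(L-1-i)!)\le(8e)^L$. So there is an absolute integer constant $A$ such that the coefficients of $P_s$, and those of $Q_s$, have total absolute value at most $B:=A^L$. Let $C=32A$. For each $s$ and $t$, Alice inserts $2^{s+1}B$ tokens with key $tC^s$. Of these, $2^s(B+Q_{s,t})$ have value $1$ and the rest have value $0$.

\paragraph{Bob} To learn $X_{s,i}$, he appends a token with key $0$, value $0$ and query $C^{-s}\ln y_i$. Put $z_u=y_i^{C^{u-s}}$. The denominator $Z$ and numerator $Y$ of the output are
\[
Z=1+\sum_{u<J}2^{u+1}B\sum_{t=L}^{3L-1}z_u^t,\qquad Y=\frac{Z-1}2+\sum_{u<J}2^uQ_u(z_u).
\]
Bob knows $Z$. For $u<s$ we have $1-z_u\le C^{u-s}\ln4\le2C^{u-s}$. For $u>s$ we have $z_u\le(3/4)^{C^{u-s}}\le2C^{s-u}$. It follows that $Z\le13BL2^s$, and that
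\[
\sum_{u\ne s}2^{u-s}|Q_u(z_u)|\le2\sum_{j\ge1}2^j(2AC^{-j})^L\le1/2 .
\]
If $26BL\eta\le1$, the output determines $2^{-s}(Y-(Z-1)/2)$ to within $1/2$. Bob thus knows $4X_{s,i}$ to within $3/2$, and he recovers $X_{s,i}$.

Take the largest $L$ with $26LA^L\le\min\{1/\eta,\sqrt n\}$, so that $L=\Theta(\log(1/\eta))$. Take $J=\Theta(\log n)$ small enough that $2^J\le\sqrt n$ and $3LC^J\le U$. All keys lie in $G$, and Alice uses at most $4BL2^J<n$ tokens. Lemma~\ref{lem:index} gives $\Omega(JL^2)$ bits.
\end{proof}

\subsection{Sliding window attention}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
For the lower bound, let $g=\lfloor1/(4\eta)\rfloor$. List the nonzero points of $G$ in nonincreasing order of norm, repeating each $g$ times. Alice uses the first $N=\min\{W-1,g(U^d-1)\}$ entries as keys, with values $X_1,\dots,X_N\in\{0,1\}^d$.

Bob knows $i$ and $X_{i+1},\dots,X_N$. He appends tokens with zero key and value until step $i+W-1\le n$, when token $i$ is the oldest in the window. At that step he uses the query $\ln(10ng)\,k_i$. Every key $k\ne k_i$ in the window has $|k|\le|k_i|$, so $k_i\cdot k\le|k_i|^2-1$ by integrality. Expired tokens, if present, act as though their key were $0$.

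Each coordinate of the true output is therefore within $1/(10g)$ of the average over the at most $g$ tokens in the window with key $k_i$. Since $\eta+1/(10g)<1/(2g)$, Bob recovers the sum of their values exactly. Subtracting the values he knows gives $X_i$. Lemma~\ref{lem:index} gives $\Omega(N)=\Omega(\Psi)$ bits.

For the upper bound, the window and the running sum of expired values take $O(W\log n)$ bits and determine the output exactly. Alternatively, the exponential histogram of \cite{DGIM} deterministically maintains a window sum of nonnegative $O(\log n)$-bit integers to relative error $\eta/3$ in $O(\eta^{-1}\log^2n)$ bits. For each key in $G$, keep one histogram for its count and one for each value coordinate. To estimate the sum of the expired values, record when each coordinate of the prefix sum first reaches each power of $1+\eta/3$. The numerator and denominator of the output are nonnegative combinations of these quantities and the number of expired tokens. This takes $O(U^d\eta^{-1}\log^2n)$ bits.
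\end{proof}

\section{Conclusion}

For unrestricted queries and fixed-point keys in fixed dimension, we determined the memory of streaming attention up to polylogarithmic factors. A recency bias or a sliding window can raise it from polylogarithmic to polynomial in $n$. Three questions remain:
\begin{enumerate}
\item Can the factor $U^{\varepsilon}$ in Theorem~\ref{thm:alld} be replaced by a polynomial in $d$ and $\log n$?
\item Can the space bound of Theorem~\ref{thm:main} be attained with polylogarithmic amortized time for inserting a token?
\item For scalar keys and constant $\eta$, are the $\log\log n$ factors in Theorem~\ref{thm:scalar} necessary?
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:alld}}\label{app:alld}

Let $d_0=\lceil4/\varepsilon\rceil$. Theorem~\ref{thm:main} covers $d\le d_0$, so assume $d>d_0$. Put $\theta=\min\{1,(1+\lambda n)/U^2\}$, so that $\Phi=\min\{n,U^d\theta^{d/(d+1)}\}$. Since $U^{-2}\le\theta\le1$,
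\begin{equation}\label{eq:theta}
\theta\le\theta^{d/(d+1)}\le\theta^{d_0/(d_0+1)}\le\theta\,U^{\varepsilon/2}.
\end{equation}

\paragraph{Upper bound} Split $G$ into $U^{d-d_0}$ slices by fixing the last $d-d_0$ coordinates. Within a slice, these coordinates multiply every term by the same known factor. Maintain each of the $d+1$ sums separately on each slice. By \eqref{eq:upper}, this takes $O(d\,U^d\theta^{d_0/(d_0+1)}\log^8n)$ bits. Storing all keys and values takes $O(dn\log n)$ bits. Now apply \eqref{eq:theta}.

\paragraph{Lower bound} Let $\Delta=1+\ln(10n)$, and put
\[
h=\max\big\{1,\lfloor\min\{\lambda n/\Delta,\,U^2\}/8\rfloor\big\},\qquad s=\lfloor n/(2h)\rfloor\ge n/(4h).
\]
Nonzero keys have squared norms in $[1,dU^2]$. So for some integer $t_0\ge1$, at least $hU^{d-2}/(4d)$ keys have squared norm in $\{t_0,\dots,t_0+h-1\}$. By the divisor bound for sums of two squares, each norm occurs at most $\tau U^{d-2}$ times, where $1\le\tau=O(U^{\varepsilon/2})$. Keep $s$ keys of each of these norms, or all of them if there are fewer. The number of keys kept is
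\[
N=\Omega\big(\min\{hU^{d-2},n\}/(d\tau)\big).
\]

Alice gives the keys of squared norm $t_0+t$ distinct ages in $(2ts,(2t+1)s]$, where age $a$ means position $n-a$. Each carries $d$ of her bits as its value. All other positions have zero key and value. Bob retrieves $k$ at step $n$ as follows.

If $h=1$, all kept keys have the same norm, and he queries a large multiple of $k$. If $h\ge2$, let $\sigma=2\lambda s\ge4\Delta$, and he queries $2\sigma k$. A kept key $k'$ has logit
\[
\sigma\big(|k|^2+t_0-|k-k'|^2-\vartheta_{k'}\big),\qquad0<\vartheta_{k'}\le1/2,
\]
and the zero keys have logit at most $0$. So $k$ leads by at least $\sigma/2\ge\Delta$, and Bob recovers its value as in Section~\ref{sec:lower}. Lemma~\ref{lem:index} gives $\Omega(dN)$ bits. Since $hU^{d-2}=\Omega(U^d\theta/\log n)$, the claim follows from \eqref{eq:theta}. \qed

\section{The Algorithm for Scalar Keys}\label{app:scalar}

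We prove the upper bound of Theorem~\ref{thm:scalar}. The algorithm combines dyadic expansions, as in the fast Laplace transform \cite{Rokhlin}, with approximate counters \cite{Morris}. The degrees of the expansions adapt to the data.

It suffices to maintain $F(q)=\sum_jw_je^{qk_j}$ to relative error $\eta/3$ for all $q\ge0$, with failure probability at most $1/n$, where $w_j\in\{1,\dots,M\}$. Tokens of weight zero are skipped. Negative queries are handled by a second copy with reflected keys.

\paragraph{Blocks} Store the largest key $m$ seen so far. Call a dyadic interval of integers $I=[a,a+\ell)\subset[0,m]$ \emph{admissible} if $\ell=1$ or $a+3\ell\le m$. The \emph{blocks} are the maximal admissible intervals. They partition $\{0,\dots,m\}$, and when $m$ grows each old block lies inside a new one.

The parent of a block is not admissible, so $m<a+6\ell$. Hence there are at most six blocks of each length, and no block to the right of $I$ is longer than $I$. In particular, if $\ell\ge2$ then $a+2\ell$ is the left endpoint of a block.

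\paragraph{Expansions} Let $T(x)$ be the current total weight of keys that are at least $x$, and let $\varepsilon=c_0\eta/\log^2n$ for a small constant $c_0$. Block $I$ stores a polynomial $P_I(q)=\sum_{t\le r_I}c_{I,t}\,q^t/t!$. We take $r_I=0$ for singletons. For the other blocks, we choose $r_I$ at each step so that
\begin{equation}\label{eq:degree}
\frac{T(a)}{\varepsilon\,T(a+2\ell)}\le2^{r_I}\le\frac{32\,T(a)}{\varepsilon\,T(a+2\ell)} .
\end{equation}
Estimates of the block weights within a factor $2$ suffice for this choice. We use the counters $c_{I,0}$ as these estimates, and update them first.

When a token with key $k$ and weight $w$ arrives, each current block $I$ with left endpoint $a_I$ receives the series
\[
\sum_{\text{old blocks }I'\subset I}e^{q(a_{I'}-a_I)}P_{I'}(q)\;+\;\mathbf 1[k\in I]\,we^{q(k-a_I)},
\]
truncated at degree $r_I$. The estimate of $F$ is $\sum_Ie^{qa_I}P_I(q)$. Each new counter is a nonnegative integer combination of old counters, plus a nonnegative integer.

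If $\ell\ge2$ and $x\in[a,a+2\ell)$, then $\ell<m-x<6\ell$. So each $x$ lies in $O(1)$ of these intervals. Telescoping $\log T$ then gives $\sum_I\log(T(a)/T(a+2\ell))=O(\log(nM))$. By \eqref{eq:degree}, there are $O(\log n\cdot\log(1/\varepsilon))$ counters.

\paragraph{Truncation error} Suppose first that arithmetic is exact, with any degrees satisfying \eqref{eq:degree}. By linearity, we can follow each token separately. While $k_j$ lies in the block $I=[a,a+\ell)$, token $j$ contributes $e^{qa}$ times a series whose coefficients lie between $0$ and those of $w_je^{q(k_j-a)}$. This function changes only through truncation, and nothing is lost in a singleton.

For $\ell\ge2$, consider the moment at which $r_I$ is smallest during the token's stay in $I$ so far. We have $\sum_{t>r}z^t/t!\le2^{-r}e^{2z}$ for $z\ge0$. The token's total loss in $I$ is therefore at most
\[
w_j2^{-r_I}e^{q(a+2\ell)}\le\varepsilon\,\frac{w_j}{T(a)}\,T(a+2\ell)\,e^{q(a+2\ell)}\le\varepsilon\,\frac{w_j}{W_{I,j}}\,F_I(q),
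\]
with $r_I$ and $T$ evaluated at that moment. Here $W_{I,j}$ is the weight of the tokens up to $j$ with keys in $I$, and $F_I$ is the part of the present sum $F$ that comes from keys in $[a,a+6\ell)$.

Summing over the tokens with keys in $I$ gives $\sum_jw_j/W_{I,j}\le1+\ln(nM)$. Summing over all dyadic intervals gives $\sum_IF_I=O(\log U)\,F$. The total loss is $O(\varepsilon\log^2n)F(q)\le(\eta/10)F(q)$.

\paragraph{Rounding} After each update, round every nonzero counter at random to an adjacent power of $1+\gamma$, preserving its mean. Set $\beta=c_0\eta/\log n$ and $\gamma=c_0\beta^2/\log n$.

Between its creation and its deletion, a counter starts at $0$ and evolves by $x\gets\mathrm{round}(x+y)$ with $y\ge0$. Its first increment is determined by the past, and its later increments depend only on the stream. Fix the block, the degree, the creation time and a later time. Condition on the past at creation, and imagine that the counter is never deleted. Let $S$ be the sum of its increments up to the later time.

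While $x\le2S$, a rounding error has absolute value at most $3\gamma S$. Its conditional variance is at most $3\gamma Sy$, because $x+y$ exceeds the grid point below it by at most $y$. Apply Freedman's inequality \cite{Freedman} to the accumulated error, stopped when $x$ exceeds $2S$. This error ever reaches $\beta S$ in absolute value with probability at most $2e^{-\beta^2/(8\gamma)}$, and otherwise the stopping never occurs. There are polynomially many choices of block, degree $O(\log n)$, and times. So with probability at least $1-1/n$, every counter is always within a factor $1\pm\beta$ of the sum of its increments.

A new block is built only from shorter ones. By induction, every counter in a block of length $2^i$ is then within a factor $(1\pm\beta)^{i+1}$ of its value in the exact computation with the same degrees. In that computation, $c_{I,0}$ is the true weight of $I$, so \eqref{eq:degree} holds throughout. All coefficients are nonnegative, so rounding changes the estimate by a factor $1\pm\eta/10$.

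A nonzero counter lies between $1$ and $2nMU^{O(\log n)}$. Its exponent in base $1+\gamma$ therefore takes $O(\log(\eta^{-1}\log n))$ bits. The total memory is $O(\log n\cdot\log^2(\eta^{-1}\log n))$ bits. The algorithm aborts if it would exceed this bound or the degree bound, which happens only on the failure event. \qed

\end{document}
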